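# How many irrelevant dimensions can the interaction distance tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract** The interaction distance *ID* of Nguyen et al. (2014) compares two bins through their joint distributions over all other dimensions. We ask how many of those dimensions may be irrelevant. We take two bins of $k$ objects whose densities differ in a fixed set of dimensions, add $S$ independent uniform dimensions, treat all ranges as known, and let $k\to\infty$. *ID* ranks the true split above almost all random splits if and only if the limit of $S/\ln k$ is at most $(\frac12\ln3-\frac5{12})^{-1}\approx7.54$. Beyond this point a few pairs of objects dominate the distance, and the expected permutation p-value converges to an explicit arctangent. If $S/\ln k\to\infty$, the p-value becomes uniform. The same law holds for every fixed bounded product kernel that meets mild regularity conditions, with a threshold given by a Kullback–Leibler divergence. The customary comparison of mean and standard deviation overestimates the required bin size by a factor exponential in $S$, and near the threshold the null limit law is stable rather than Gaussian. The raw value of *ID*, which is what the discretization algorithm uses, has a lower threshold of about $2.47\ln k$.

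**Keywords** Discretization · Interaction distance · Kernel two-sample tests · Permutation tests · Stable laws

## 1 Introduction

Interaction-preserving discretization (IPD, Nguyen et al. 2014) separates two consecutive bins when their objects are distributed differently in the remaining dimensions. It measures this difference by *ID*, the $L_2$ distance between two empirical distribution functions. The method does not know which dimensions matter, so it uses all of them. Its success therefore depends on how *ID* responds to dimensions that carry no information.

On population distributions the response is harmless. Each independent uniform dimension multiplies every squared distance by $1/3$, and all comparisons are unchanged. On data it is not harmless. Consider two bins that are perfectly separated in one dimension: all values of the first lie below $1/2$, and all values of the second lie above it. Now add $S$ uniform dimensions. A modest requirement is that *ID* should score the true split higher than a random split of the same objects. We show that for $S\approx21\ln k$ and large $k$, the random split wins about 43% of the time.

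The reason is that *ID* is a signed sum over pairs of objects, and the irrelevant dimensions multiply each pair by a random weight. While $S$ is small, many pairs share the total weight. At a sharp threshold the sum *freezes*, and a few pairs hold almost all of it. We locate this threshold and compute what remains of the signal beyond it. In the model of Sect. 2, our contributions are:

(a) The exact threshold for consistency of the permutation test, including the critical case, for *ID* and other fixed product kernels.

(b) A closed form for the limiting expected p-value beyond the threshold.

(c) A stable null limit law, which explains why variance calculations give the wrong threshold.

(d) The threshold for the raw value of *ID*, and its effect on the break points of IPD.

We introduce the model in Sect. 2 and review related work in Sect. 3. Sections 4–6 state the results, and Sect. 7 applies them to the parity problem. Sections 8 and 9 discuss and conclude. All proofs are in the Appendix.

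## 2 General notions

We consider $N=2k$ objects $x_j=(Y_j,Z_j)$. A vector $\varepsilon\in\{-1,1\}^N$ with zero sum assigns them to two bins. We list the objects in random order, so $\varepsilon$ is uniform among such *splits*.

Given $\varepsilon$, the *relevant* parts $Y_j$ are independent, with law $p$ in one bin and law $q$ in the other. These laws are fixed. The *irrelevant* parts $Z_j$ have $S\ge1$ coordinates each. All their coordinates are i.i.d. with a fixed law $\nu$, independently of $\varepsilon$ and the $Y_j$. Logarithms are natural, and all limits are taken as $k\to\infty$ with
$$\frac{\ln k}{S}\to\beta\in[0,\infty].$$

Suppose every dimension has known range $[0,1]$, and replace each coordinate $t$ by $1-t$. The closed form of *ID* (Nguyen et al. 2014, Theorem 3) then reads
$$k^2\,ID^2=\sum_{j}K(x_j,x_j)+2T(\varepsilon),\qquad T(\varepsilon)=\sum_{j<l}\varepsilon_j\varepsilon_lK(x_j,x_l),\tag{1}$$
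where $K(x,x')=\prod_i\min(x_i,x_i')$. More generally, we allow any kernel of the form
$$K(x,x')=\kappa(y,y')\,W(z,z'),\qquad W(z,z')=\prod_{i=1}^Sw(z_i,z_i'),$$
with fixed symmetric functions $\kappa$ and $w$ that take values in $[0,1]$ and satisfy two assumptions.

**Assumption 1** $\kappa(Y,Y')>0$ almost surely whenever $Y,Y'$ are independent and each has law $p$ or $q$.

**Assumption 2** Let $\ell=\ln w(Z,Z')$ for independent $Z,Z'\sim\nu$. Then $E|\ell|^3<\infty$, the sum of some fixed number of independent copies of $\ell$ has a bounded density, and $\ell$ is not almost surely of the form $h(Z)+h(Z')$.

By the *ID setting* we mean the kernel in (1), uniform $\nu$, and laws $p,q$ with densities on $[0,1]^R$. It satisfies both assumptions. So do the Gaussian and the $\ell_1$ Laplace kernel with fixed bandwidth and Gaussian $\nu$.

The first sum in (1) is the same for every split, so ranking splits by *ID* means ranking them by $T$.

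**Definition 1** [*p-value*] Let $\sigma$ be an independent uniformly random split. The p-value of the true split is
$$\mathrm{pv}=P\big(T(\sigma)\ge T(\varepsilon)\mid\text{data}\big).$$

Thus $E[\mathrm{pv}]$ is the probability that a random split scores at least as high as the true one.

We need one function of the irrelevant dimensions and one of the relevant dimensions. For the first, let
$$M(a)=E\,w(Z,Z')^a,\qquad\Lambda=\ln M,\qquad D(a)=a\Lambda'(a)-\Lambda(a).$$
Here $D(a)$ is the Kullback–Leibler divergence from $\nu\otimes\nu$ of the *tilted* law with density $w^a/M(a)$. It increases strictly from $D(0)=0$.

For the second, write $c_{pq}(a)=E\,\kappa(Y,Y')^a$ for independent $Y\sim p$ and $Y'\sim q$. Let
$$\delta^2=c_{pp}(1)+c_{qq}(1)-2c_{pq}(1),\qquad
\rho(a)=\frac{c_{pp}(a)+c_{qq}(a)-2c_{pq}(a)}{c_{pp}(a)+c_{qq}(a)+2c_{pq}(a)} .$$
In the *ID* setting, $\delta=ID(p\,\|\,q)$. The numerator of $\rho(a)$ is the squared *ID* after raising all coordinates to the power $a$. Both are positive if and only if $p\ne q$.

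## 3 Related work

### 3.1 The interaction distance

Nguyen et al. (2014) prove that *ID* is a metric. They assess its robustness to irrelevant dimensions by experiment only. By (1), *ID* is a maximum mean discrepancy (Gretton et al. 2012) and a two-sample version of the $L_2$ star discrepancy. The factor $(3/2)^S$ in Theorem 3 is familiar from the mean square discrepancy of random points (Novak and Woźniakowski 2010).

### 3.2 Kernel tests in high dimension

Ramdas et al. (2015) showed that kernel tests lose power as the dimension grows. Gao and Shao (2021) and Yan and Zhang (2022) prove central limit theorems. The latter obtain exact asymptotic power for bandwidths that grow with the dimension. Huang et al. (2023) describe a transition between Gaussian and degenerate limits, and Cai and Hu (2026) give Gaussian chaos approximations. For permutation tests, Kim et al. (2022) give sufficient conditions for power in terms of two moments.

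Our regime lies outside these results, because its limit laws have infinite variance. To our knowledge, the exact threshold was not known for any of the kernels above.

### 3.3 Random energy models

Freezing was discovered in the random energy model of Derrida (1981). Ben Arous et al. (2005) proved stable limit laws for sums of independent random exponentials. The closest work to ours is by Biroli and Mézard (2024), who find a freezing transition for a kernel density estimate at a fixed query point. Chatterjee and Diaconis (2018) showed that Kullback–Leibler divergence, rather than variance, governs the sample size in importance sampling.

We take the tilting method and the overall picture from these works. Their sums have independent terms, whereas ours run over dependent, signed pairs that are compared across splits. Poisson limits for U-statistics are also classical (Dabrowski et al. 2002). What we add is a proof that the pairs behave as independent terms throughout the frozen phase, and the resulting law for the test.

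## 4 The freezing transition

Our main result covers every value of $\beta$.

**Theorem 1** *Under Assumptions 1 and 2, let $\beta_c=D(1)/2$.*

*(a) If $\beta\ge\beta_c$ and $\delta^2>0$, then $\mathrm{pv}\to0$ in probability.*

*(b) If $0<\beta<\beta_c$, let $\alpha\in(0,1)$ solve $D(\alpha)=2\beta$. Then*
$$E[\mathrm{pv}]\;\to\;\frac12-\frac1{\pi\alpha}\arctan\Big(\rho(\alpha)\tan\frac{\pi\alpha}2\Big)\;>\;0 .\tag{2}$$
*Moreover, $\limsup P(\mathrm{pv}\le\eta)<1$ at every level $\eta<1$.*

*(c) If $\beta=0$, then $\mathrm{pv}$ converges in distribution to the uniform law on $[0,1]$.*

Informally, the expected weight $E\,W$ is carried by a fraction $e^{-SD(1)}$ of all pairs, and the data contain of order $k^2$ pairs. The test is consistent when the data contain pairs of this kind in abundance. Note that the threshold does not depend on $p$ and $q$. A stronger difference between the bins changes $\rho$, but does not restore consistency.

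In the *ID* setting,
$$M(a)=\frac{2}{(a+1)(a+2)},\qquad D(a)=\ln\frac{(a+1)(a+2)}2-\frac a{a+1}-\frac a{a+2}.$$
Hence
$$\beta_c=\tfrac12\ln3-\tfrac5{12}\approx0.1326 .$$
To first exponential order, *ID* needs bins of size $1.142^S$. Equivalently, it tolerates $7.54\ln k$ irrelevant dimensions.

## 5 Why variances give the wrong threshold

The natural first attempt is to compare the mean of $T(\varepsilon)$ with its null standard deviation. For $\delta^2>0$ the mean has order $k^2M(1)^S$. The null standard deviation has order $kM(2)^{S/2}$ (Sect. 10.4). This suggests the threshold
$$\beta_2=\tfrac12\ln\big(M(2)/M(1)^2\big),$$
which is half the order-2 Rényi divergence of the tilted law at $a=1$. By Jensen's inequality, $\beta_2>\beta_c$.

A variance bound therefore asks for exponentially more data than the test needs. For *ID* it asks for $1.225^S$ objects instead of $1.142^S$. For the Gaussian kernel $e^{-\|x-x'\|^2/2}$ with standard Gaussian noise, it asks for $1.158^S$ instead of $1.114^S$. The next theorem identifies the true null fluctuations.

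**Theorem 2** *Under Assumptions 1 and 2, let $p=q$ and $0<\beta<D(2)/2$. Let $\alpha\in(0,2)$ solve $D(\alpha)=2\beta$. There are constants $u_k=\exp(S\Lambda'(\alpha)+o(S))$ such that $T(\varepsilon)/u_k$ converges in distribution to a nondegenerate symmetric $\alpha$-stable law. The standard deviation of $T(\varepsilon)$ exceeds $u_k$ by a factor exponential in $S$.*

The variance thus comes from pairs that almost never occur in the sample. For *ID*, Theorem 2 applies whenever $S/\ln k$ has a finite limit greater than $2/D(2)\approx3.2$.

## 6 Consequences for IPD

IPD does not compare splits of the same objects. It compares raw values of *ID* across different pairs of bins, so the first sum in (1) no longer cancels. This lowers the threshold to $1/\ln(3/2)\approx2.47$ irrelevant dimensions per unit of $\ln k$.

**Theorem 3** *In the ID setting, the following limits hold in probability.*

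*(a) If $\beta>\ln(3/2)$, then $3^S\,ID^2\to ID(p\,\|\,q)^2$.*

*(b) If $\beta<\ln(3/2)$, then $k^2\,ID^2\big/\sum_jK(x_j,x_j)\to1$.*

In case (b), the leading term of *ID* does not depend on which object lies in which bin. For $S/\ln k$ between $2.47$ and $7.54$, the difference between the bins is still detectable by Theorem 1, but only through a lower-order term.

IPD marks a boundary between micro bins as a *break point* if its distance exceeds the first tertile of all consecutive distances. Its encoding cost sees the other dimensions only through these marks.

**Theorem 4** *In the ID setting with $p\ne q$, consider $B\to\infty$ consecutive micro bins of $k$ independent objects each. Let the relevant law be $p$ to the left of one boundary and $q$ to its right. If $\beta>\ln(3/2)$, this boundary is marked with probability tending to 1. If $\beta=0$, it is marked with probability tending to $2/3$, as is any other given boundary.*

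## 7 The parity problem

In the continuous parity problem, the two bins have densities $1\pm\theta\prod_{i=1}^R\operatorname{sgn}(y_i-\frac12)$, where $0<\theta\le1$. Since $\min(y,y')^a=\int_0^{\min(y,y')}at^{a-1}dt$, we obtain
$$\rho(a)=\theta^2\left(\frac{\int_0^1at^{a-1}\min(t,1-t)^2\,dt}{\int_0^1at^{a-1}(1-t)^2\,dt}\right)^{R}
=\theta^2\Big(1-\frac{a+2}{2^{a+1}}\Big)^R .$$
Table 1 evaluates Theorem 1 for $R=1$ and $\theta=1$, the example of the introduction.

**Table 1** Limiting expected p-value for two perfectly separated bins

| $S/\ln k$ | $\le1/\beta_c$ | 8.7 | 11.3 | 21.0 | 67.1 | $\infty$ |
|---|---|---|---|---|---|---|
| $\alpha$ | – | 0.9 | 0.75 | 0.5 | 0.25 | 0 |
| $\lim E[\mathrm{pv}]$ | 0 | 0.16 | 0.32 | 0.43 | 0.47 | 0.5 |

Nguyen et al. (2014) use $k=\sqrt n$ for a database of $n$ objects. They report correct cut points for $n=10{,}000$ with $(R,S)=(6,93)$ and $(60,300)$. These settings have $S/\ln k\approx20$ and $65$, beyond both thresholds. For the first, formula (2) gives a value within $10^{-5}$ of $1/2$.

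Our theorems are asymptotic and we have not rerun those experiments, so this does not refute them. It does show that robustness at these ratios of $S$ to $\ln k$ cannot persist as the data grow.

## 8 Discussion

The results suggest two changes to IPD. First, calibrating each distance by permutation raises the threshold from $2.47\ln k$ to $7.54\ln k$.

Second, one can extend the range of integration in *ID* by a fixed margin $L$ beyond each maximum. This replaces $w$ by $(L+\min(z,z'))/(L+1)$, to which Theorem 1 still applies. For $L=1$ the threshold of the calibrated distance becomes about $131\ln k$. Its constant grows like $72L^2$ for large $L$. A margin also reduces the relative signal of high-order interactions, and no fixed margin removes the logarithmic dependence on $k$.

Our analysis has limits. We assume equal bin sizes, i.i.d. irrelevant dimensions, and a fixed kernel and alternative. We give no rates of convergence.

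We also treat the ranges as known, whereas IPD takes them from the data. For uniform irrelevant dimensions this makes no difference to Theorem 1 when $kS=o(n)$. With probability tending to one, none of the $2k$ objects then attains a maximum in these dimensions. Conditioning on the maxima only multiplies the kernel by a constant. For unbounded noise the empirical range grows with $n$, and we leave that case open.

## 9 Conclusion

For a fixed difference between two equal bins and independent uniform noise, we determined how many irrelevant dimensions *ID* tolerates. Its raw value reflects the population distance up to about $2.47\ln k$ of them, and its permutation test is consistent up to about $7.54\ln k$. Beyond that, the expected p-value follows the arctangent law (2). This law holds for all product kernels that meet Assumptions 1 and 2.

## 10 Appendix

### 10.1 Tools

Besides Cramér's large deviation theorem, we use four published results.

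**(T1)** (Bobkov and Götze 2024, Theorem 1.1.) Take $S$ i.i.d. standardized variables with density at most $m$ and third absolute moment $\mu$. The density of their normalized sum is uniformly within $Cm^2\mu/\sqrt S$ of the standard normal density.

**(T2)** (Arratia et al. 1989, Theorem 2.) Suppose each indicator $I_a$ is independent of the family of indicators outside a neighborhood $B_a\ni a$. Then $(I_a)$ is within total variation distance
$$4\sum_a\sum_{b\in B_a}EI_a\,EI_b+4\sum_a\sum_{b\in B_a\setminus\{a\}}EI_aI_b$$
of independent Poisson variables with the same means.

**(T3)** (von Bahr and Esseen 1965.) For martingale differences $\xi_i$ and $1\le s\le2$, we have $E|\sum\xi_i|^s\le2\sum E|\xi_i|^s$.

**(T4)** (Samorodnitsky and Taqqu 1994, Sect. 1.4; Zolotarev 1986.) Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit Poisson process. Independently, let $\Delta_i$ be i.i.d., bounded and not identically zero. Suppose that $0<\alpha<1$, or that $0<\alpha<2$ and $\Delta_1$ is symmetric. Then $\sum_i\Gamma_i^{-1/\alpha}\Delta_i$ converges almost surely. It is strictly $\alpha$-stable with skewness
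$$\rho=E[\operatorname{sgn}(\Delta_1)|\Delta_1|^\alpha]\big/E|\Delta_1|^\alpha.$$
For $\alpha<1$ it is positive with probability $\frac12+\frac1{\pi\alpha}\arctan(\rho\tan\frac{\pi\alpha}2)$.

### 10.2 The heaviest pairs

We first describe the tail of a single weight.

**Lemma 1** *Let $\ell\le0$ satisfy the moment and density conditions of Assumption 2, and define $\Lambda$ and $D$ from $M(a)=Ee^{a\ell}$. Let $\ln W$ be a sum of $S$ independent copies of $\ell$. Suppose $J\to\infty$ and $(\ln J)/S\to D(\alpha)$ with $0\le\alpha<2$. Then there are positive $\alpha_k\to\alpha$ and $b_k\to\infty$ with*
$$b_ke^{SD(\alpha_k)}=J,\qquad b_k^2=O(\ln J),\qquad S\alpha_k^2=O(\ln J),$$
*such that the following holds. Put $u=e^{S\Lambda'(\alpha_k)}$ and $V=(W/u)^{\alpha_k}$. The density $f$ of $V$ satisfies $Jf(v)\to v^{-2}$, and $Jf(v)\le2v^{-2}$ for all $v>0$ once $k$ is large. In particular, for $s>\alpha_k$ and $t>0$,*
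$$J\,E\big[(W/u)^s;\,V\le t\big]\le\frac{2\alpha_k}{s-\alpha_k}\,t^{s/\alpha_k-1}.\tag{3}$$

*Proof* On $[0,2]$ the tilted variance $\Lambda''$ is continuous and positive, and $D'(a)=a\Lambda''(a)$. So $D(a)$ lies between two positive multiples of $a^2$.

Let $b(a)=a\sqrt{2\pi S\Lambda''(a)}$. The function $b(a)e^{SD(a)}$ is continuous, vanishes at $0$, and exceeds $J$ at $a=2$ for large $k$. Choose $\alpha_k$ where it equals $J$, and put $b_k=b(\alpha_k)$. Since $SD(\alpha_k)=O(b_k^2)$, we have $b_k\to\infty$. Hence $SD(\alpha_k)\le\ln J$ eventually. This gives both $O(\ln J)$ bounds, and then $D(\alpha_k)\to D(\alpha)$.

Tilt each summand by $\alpha_k$. The tilted law has density
$$W^{\alpha_k}/M(\alpha_k)^S=VJ/b_k\tag{4}$$
with respect to the original law. Under it, $\ln V$ is a centered i.i.d. sum with variance $b_k^2/(2\pi)$.

Tilting one summand multiplies its law by at most $1/M(2)$. The density and moment bounds in (T1) are therefore uniform in $k$. If necessary, we apply (T1) to blocks of summands. The boundedly many leftover summands are independent and vanish after normalization, so they do not affect the uniform convergence.

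Thus the tilted density of $\ln V$ is $b_k^{-1}(e^{-\pi x^2/b_k^2}+o(1))$, uniformly in $x$. By (4),
$$Jf(v)=v^{-2}\big(e^{-\pi(\ln v)^2/b_k^2}+o(1)\big)$$
uniformly in $v$. Integrating $v^{s/\alpha_k}\cdot2v^{-2}$ over $(0,t]$ gives (3). ∎

Next we show that a single object accounts for strictly less than half of the divergence of a pair. Let $g_a(z)=E\,w(z,Z')^a/M(a)$ be the marginal density of the tilted law, and let $d(a)=E[g_a\ln g_a]$.

**Lemma 2** *There are $\lambda<1$ and $C$ such that $2d(a)\le\lambda D(a)$ and $E[g_a\ln^2g_a]\le Ca^2$ for $0<a\le2$.*

*Proof* The difference $D(a)-2d(a)$ is the mutual information of $Z$ and $Z'$ under the tilted law. It is continuous in $a$. It is positive for $a>0$, because $\ell$ is not additive. For the first claim it remains to consider $a\to0$.

Let $h(z)=E\ln w(z,Z')$. Jensen's inequality and $w\le1$ give
$$a\,h(z)\le\ln g_a(z)\le a\,|E\ell|.$$
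In particular $g_a$ is uniformly bounded, and the second claim follows.

Further, $a^{-1}\ln g_a\to h-Eh$ almost surely. Writing $d(a)=E[g_a\ln g_a-g_a+1]$, dominated convergence gives $d(a)/a^2\to\frac12\operatorname{Var}h(Z)$. Also $D(a)/a^2\to\frac12\operatorname{Var}\ell$. Finally,
$$\operatorname{Var}\ell-2\operatorname{Var}h(Z)=\operatorname{Var}\big(\ell-h(Z)-h(Z')\big)>0.\qquad∎$$

From now on, $J=\binom N2$. For a pair $e=\{j,l\}$ we write $W_e=W(Z_j,Z_l)$ and $\kappa_e=\kappa(Y_j,Y_l)$. When $2\beta=D(\alpha)$ with $\alpha<2$, we define $V_e$ as in Lemma 1. We call a pair *heavy* if $V_e>t$, and *light* otherwise. The subscript $(i)$ refers to the pair with the $i$th largest weight.

**Lemma 3** *Let $2\beta=D(\alpha)$ with $0\le\alpha<2$. The points $1/V_e$ converge to a unit Poisson process $(\Gamma_i)$. For each fixed $r$, the $r$ heaviest pairs are disjoint with probability tending to 1.*

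*Proof* Fix $t>0$ and $\lambda'\in(\lambda,1)$. Let $G(z)=\prod_ig_{\alpha_k}(z_i)$, and call an object *typical* if $G(Z_j)\le N^{\lambda'}$.

Under the tilted law of a pair, $\ln G(Z_j)$ has mean
$$Sd(\alpha_k)\le\tfrac\lambda2SD(\alpha_k)\le\lambda\ln N.$$
By Lemmas 1 and 2, its variance is $O(S\alpha_k^2)=O(\ln N)$. So the object is atypical with tilted probability $O(1/\ln N)$. By (4), the expected number of heavy pairs with an atypical member is at most
$$\frac{2J}t\,E[V_{\{1,2\}};\ \text{object 1 is atypical}]=\frac{2b_k}t\,O(1/\ln N)\to0.$$
We may therefore discard all pairs with an atypical member.

For a typical value $z$, Markov's inequality and (4) give
$$P(V_{\{1,2\}}>t\mid Z_1=z)\le\frac{G(z)\,b_k}{Jt}\le\frac{N^{\lambda'}b_k}{Jt}.$$
A pair is heavy with probability at most $2/(Jt)$, and it meets fewer than $2N$ other pairs. The expected number of intersecting couples of remaining heavy pairs is thus $O(N^{1+\lambda'}b_k/J)$, which tends to zero.

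Now fix disjoint intervals in $(t,\infty)$. Take one indicator for each pair and interval, for the event that both members are typical and $V_e$ lies in the interval. Indicators are neighbors if their pairs intersect. In (T2), the first sum is $O(1/N)$. The second tends to zero by the estimate above.

By Lemma 1, the counts in the intervals therefore converge to independent Poisson variables with means $\int v^{-2}dv$. Letting $t\to0$ proves both claims. ∎

The triple $(\varepsilon,\sigma,Y)$ is independent of the weights. Any fixed number of entries of $\varepsilon$ and $\sigma$ are within $O(1/N)$ of independent fair signs in total variation. Lemma 3 therefore has the following consequence.

**(M)** In the limit, the heaviest pairs carry i.i.d. marks $(\varepsilon,\varepsilon',\sigma,\sigma',Y,Y')$, independent of $(\Gamma_i)$. The four signs are fair and independent, and $Y,Y'$ are drawn independently from $p$ or $q$ according to $\varepsilon,\varepsilon'$.

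### 10.3 Proof of Theorem 1

*Part (b).* For $e=\{j,l\}$, put $\Delta_e=\frac12\kappa_e(\varepsilon_j\varepsilon_l-\sigma_j\sigma_l)$. Then
$$T(\varepsilon)-T(\sigma)=2\sum_eW_e\Delta_e .$$
By (3) with $s=1$, the light pairs have expected total weight $O(u\,t^{1/\alpha_k-1})$. Let first $k\to\infty$ and then $t\to0$. By Lemma 3 and (M),
$$\frac{T(\varepsilon)-T(\sigma)}{2u}\ \Rightarrow\ \sum_i\Gamma_i^{-1/\alpha}\Delta_i .$$

The limiting mark equals $+\kappa$ when $\varepsilon=\varepsilon'$ and $\sigma\ne\sigma'$. This has probability $1/8$ for each of the two bins. It equals $-\kappa$ when $\varepsilon\ne\varepsilon'$ and $\sigma=\sigma'$, which has probability $1/4$. Otherwise it is zero. The skewness in (T4) is therefore $\rho(\alpha)$. Stable laws have no atoms, so (2) follows. The limit is positive because $c_{pq}(\alpha)>0$ gives $\rho(\alpha)<1$.

Now fix $\eta<1$. Choose $r$ with $1-2^{-r}>\eta$, and $c>0$ such that $\kappa(Y,Y')\ge c$ has positive probability under $p\otimes q$. Consider the event that

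- the $r$ heaviest pairs are disjoint, are all separated by $\varepsilon$, and all have $\kappa_e\ge c$, and
- $cW_{(r)}>\sum_{i>r}W_{(i)}$.

Its probability has a positive lower limit. Indeed, the first condition concerns only the marks. For the second, $\sum_{i>r}\Gamma_i^{-1/\alpha}\le\sum_{i>r}(\Gamma_i-\Gamma_r)^{-1/\alpha}$. The last sum is finite and independent of $\Gamma_r$, which can be arbitrarily small.

On this event, every $\sigma$ that keeps at least one of the $r$ pairs together has $T(\sigma)>T(\varepsilon)$. Hence $\mathrm{pv}\ge1-2^{-r}-o(1)>\eta$.

*Part (c).* Here $\alpha_k\to0$. We claim that for each fixed $i$,
$$\sum_{i'>i}W_{(i')}=o_P(W_{(i)}).\tag{5}$$
Choose $t$ so small that $V_{(i)}>t$ with probability close to 1. There are $O_P(1)$ heavy pairs. Each one ranked after $i$ has weight at most $(V_{(i+1)}/V_{(i)})^{1/\alpha_k}W_{(i)}$. This is $o_P(W_{(i)})$, since the ratio converges to $\Gamma_i/\Gamma_{i+1}<1$. By (3), the light pairs have total weight $o_P(ut^{1/\alpha_k})$, and $ut^{1/\alpha_k}<W_{(i)}$ when $V_{(i)}>t$. This proves (5).

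Fix $r$. By Assumption 1, the values $\kappa_{(1)},\dots,\kappa_{(r)}$ are bounded away from zero in probability. So with probability tending to 1, the first of these pairs on which $\sigma_j\sigma_l\ne\varepsilon_j\varepsilon_l$ decides the sign of $T(\sigma)-T(\varepsilon)$.

Given the data, the first disagreement occurs at rank $i$ with probability $2^{-i}+o(1)$. It favors $\sigma$ exactly when $\varepsilon$ separates that pair. Hence $\mathrm{pv}$ is within $2^{-r}+o_P(1)$ of
$$\sum_{i\le r}2^{-i}\,\mathbf 1[\varepsilon\text{ separates pair }(i)].$$
By (M), these indicators are asymptotically independent fair bits. Letting $r\to\infty$ gives the uniform law.

*Part (a).* Let $\Sigma=\sum_eW_e$ and $r_j=\sum_{l\ne j}W_{\{j,l\}}$. We show below that
$$\max_jr_j=o_P(\Sigma).\tag{6}$$
This suffices. Condition on the weights. The variables $\varepsilon_j\varepsilon_l\kappa_e$ are bounded by 1 and have mean $\delta^2/4+o(1)$. For disjoint pairs their covariance is $O(1/N)$. The conditional variance of $T(\varepsilon)$ is therefore at most $2\Sigma\max_jr_j+O(\Sigma^2/N)$. The same bound holds for $T(\sigma)$, whose conditional mean is $O(\Sigma/N)$. Thus, in probability,
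$$T(\varepsilon)/\Sigma\to\delta^2/4,\qquad T(\sigma)/\Sigma\to0.\tag{7}$$
For $\delta^2>0$ this gives $E[\mathrm{pv}]\to0$.

To prove (6), let $\widehat W_e=W_e/M(1)^S$ and $G_j=E[\widehat W_{\{j,l\}}\mid Z_j]$. Both have mean 1. Differentiating the one-coordinate moments at $s=1$ gives
$$\ln E\widehat W_e^{\,s}=S(s-1)\big(D(1)+o(1)\big),\qquad\ln EG_j^s=S(s-1)\big(d(1)+o(1)\big),\tag{8}$$
where $o(1)$ refers to $s\downarrow1$ and does not depend on $S$.

*Case $\beta>\beta_c$.* Since $2d(1)\le D(1)<2\beta$, we can fix $s\in(1,2)$ with
$$E\widehat W_e^{\,s}=o(N^{2s-2}),\qquad EG_j^s=o(N^{s-1}).$$
Write $\widehat W_{\{j,l\}}-1=(G_j-1)+(G_l-1)+H_{jl}$, where $H_{jl}$ is centered given either argument. The sums $\sum_{j<l}H_{jl}$, indexed by $l$, are martingale differences. Given $Z_l$, each consists of independent centered terms. Applying (T3) to the linear part and twice to the $H_{jl}$,
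$$E\big|\Sigma/M(1)^S-J\big|^s=O\big(N^{s+1}EG_1^s+N^2E\widehat W_e^{\,s}\big)=o(N^{2s}).$$
Applying (T3) conditionally on $Z_j$ gives the same bound for $\sum_jE(r_j/M(1)^S)^s$. Hence
$$\Sigma=(1+o_P(1))\,JM(1)^S,\qquad\max_jr_j=o_P(JM(1)^S).\tag{9}$$

*Case $\beta=\beta_c$.* Now $\alpha_k\to1$. Since $\sum_i1/\Gamma_i=\infty$, Lemma 3 gives $\Sigma/u\to\infty$ in probability. It remains to show that $\max_jr_j=O_P(u)$.

Take $t=1$. The heavy pairs have total weight $O_P(u)$. Given $Z_j$, the light part of $r_j$ is a sum of independent terms. By (3) with $s=2$, the expected conditional variances sum over $j$ to $O(u^2)$. So all light parts are simultaneously within $O_P(u)$ of their conditional means.

These means are at most $NM(1)^SG_j$. Lemma 2 gives $d(1)<\beta_c$. By (8), there are $s>1$ and $c>0$ with
$$\max_jG_j\le\Big(\sum_jG_j^s\Big)^{1/s}=O_P(N^{1-c}).$$
On the other hand, $\Lambda'(1)=\Lambda(1)+2\beta_c$ gives $u=M(1)^SN^{2+o(1)}$. The conditional means are therefore uniformly $o_P(u)$, which proves (6). ∎

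### 10.4 Proof of Theorem 2

Since $p=q$, the split $\varepsilon$ is independent of all objects. For distinct indices,
$$E\,\varepsilon_1\varepsilon_2=-\frac1{N-1},\qquad E\,\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4=\frac3{(N-1)(N-3)}.\tag{10}$$
For nonnegative numbers $a_e$ and $N\ge6$, the Cauchy–Schwarz inequality then gives
$$E\Big(\sum_e\varepsilon_j\varepsilon_l\,a_e\Big)^2\le\sum_ea_e^2+\frac{3(\sum_ea_e)^2}{(N-1)(N-3)}\le4\sum_ea_e^2 .$$
By (3) with $s=2$, the contribution of the light pairs to $T(\varepsilon)/u$ has second moment $O(t^{2/\alpha_k-1})$. By Lemma 3 and (M),
$$T(\varepsilon)/u\ \Rightarrow\ \sum_i\Gamma_i^{-1/\alpha}\zeta_i\,\kappa(Y_i,Y_i'),$$
where the $\zeta_i$ are independent fair signs. By (T4), this law is symmetric $\alpha$-stable.

For the variance, expand $T(\varepsilon)^2$ using (10). Identical pairs contribute $J\,c_{pp}(2)M(2)^S$. All other terms, and the squared mean, are $O(N^2m^S)$ with $m=E[(E[w\mid Z])^2]$. We have $m<M(2)$, because $w$ is symmetric and not constant. So the standard deviation has order $kM(2)^{S/2}$. Its ratio to $u$ has exponential rate
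$$\beta+\tfrac12\Lambda(2)-\Lambda'(\alpha)=\tfrac12\big(\Lambda(2)-\Lambda(\alpha)-(2-\alpha)\Lambda'(\alpha)\big),$$
which is positive by strict convexity. ∎

### 10.5 Proof of Theorem 3

Let $Q=\sum_jK(x_j,x_j)=\sum_j\kappa(Y_j,Y_j)\prod_iZ_{ji}$.

*Part (a).* We have $EQ\le2k\,2^{-S}=o(k^23^{-S})$. Since $\beta>\beta_c$, both (7) and (9) apply, and neither needs $\delta>0$. They give $2T(\varepsilon)=k^23^{-S}(\delta^2+o_P(1))$. Now use (1).

*Part (b).* As $|T(\varepsilon)|\le\Sigma$, it suffices to show that $\Sigma=o_P(Q)$.

If $\beta=0$, a single object already contributes $e^{-S(1+o_P(1))}$ to $Q$. In contrast, $E\Sigma=3^{-S}e^{o(S)}$, and $\ln3>1$.

If $\beta>0$, let $D_1(a)=\ln(1+a)-a/(1+a)$. Take $a\in(0,1)$ with $D_1(a)=\beta$ if such a value exists, and $a=1$ otherwise. For $0<a'<a$, Cramér's theorem gives
$$P\Big(\prod_iZ_{ji}\ge e^{-S/(1+a')}\Big)=e^{-S(D_1(a')+o(1))},$$
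and $D_1(a')<\beta$. Choose $c>0$ such that $\kappa(Y,Y)\ge c$ has positive probability under $p$. By Chebyshev's inequality, with probability tending to 1 the bin with law $p$ contains $e^{S(\beta-D_1(a')+o(1))}$ objects that satisfy both inequalities. Letting $a'\uparrow a$ gives
$$\frac{\ln Q}S\ge\beta-D_1(a)-\frac1{1+a}-o_P(1)=\frac{\beta-\ln(1+a)}a-o_P(1).$$
Since $a\le1$, we have $\Sigma^a\le\sum_eW_e^a$. Markov's inequality then gives
$$\frac{\ln\Sigma}S\le\frac{2\beta-\ln(1+a)-\ln(1+a/2)}a+o_P(1).$$
It remains to check that $\beta<\ln(1+a/2)$. For $a=1$ this is the hypothesis. For $a<1$ it follows from
$$\ln\frac{1+a}{1+a/2}\le\frac a{2+a}<\frac a{1+a}.\qquad∎$$

### 10.6 Proof of Theorem 4

Let $ID_b$ be the distance between bins $b$ and $b+1$. These variables are 1-dependent, and only three different laws occur among them.

If $\beta>\ln(3/2)$, Theorem 3(a) shows that $3^SID_b^2$ tends to $\delta^2>0$ at the true boundary and to zero elsewhere. The first tertile of these values thus tends to zero in probability, which proves the first claim.

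If $\beta=0$, apply Lemma 1 with $J=k$ to the independent weights $\prod_iZ_{ji}$ of one bin. The number of transformed weights $V_j$ above $t$ is binomial, and the Poisson limit of Lemma 3 follows directly.

Let $Q_b$ be the sum of $K(x_j,x_j)$ over bin $b$. The argument for (5) shows that the heaviest object dominates $Q_b$. Its factor $\kappa(Y,Y)$ is bounded away from zero in probability, so this factor tends to 1 when raised to the power $\alpha_k\to0$. Hence $(Q_b/u)^{\alpha_k}$ converges to a variable $F_b$ with $P(F_b\le x)=e^{-1/x}$, whether the bin has law $p$ or $q$.

Different bins are independent. By Theorem 3(b), for all three kinds of boundary,
$$(k^2ID_b^2/u)^{\alpha_k}\ \Rightarrow\ \max(F_b,F_{b+1}).$$
The limit has the continuous, strictly increasing distribution function $e^{-2/x}$. By 1-dependence, the empirical distribution function of the transformed distances converges to it in probability. So does the first tertile. Any given boundary therefore exceeds that tertile with probability tending to $2/3$. ∎
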